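# Boundedness of the Gaussian Bethe Free Energy over Mixtures Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bethe free energy of a Gaussian Markov random field is bounded below over beliefs that come from a joint distribution, provided the precision matrix is positive definite. We ask what happens as the matrix becomes singular. For Gaussian beliefs, a finite rank computation gives the answer. For mixtures of Gaussians, we show that the optimum is governed, up to an additive constant, by a discrete entropy problem on the integer points of the kernel, and that planar models of maximum degree four can encode every linear information inequality. Together with recent results on entropy cones, our reductions imply that no algorithm decides whether the free energy stays bounded, or whether it matches the log-partition function to leading order. For one explicit family of models, the Gaussian and mixture boundedness thresholds agree asymptotically if and only if the arithmetic Kakeya conjecture holds.

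## 1 INTRODUCTION

Variational inference in a Markov random field (MRF) often means minimizing the Bethe free energy (BFE) (Yedidia et al., 2005). With continuous variables the infimum can be −∞, even in a Gaussian model. For locally consistent Gaussian beliefs this is well understood. Cseke and Heskes (2011) showed that a connected model has a bounded BFE strictly inside the walk-summable region of Malioutov et al. (2006) and an unbounded BFE strictly outside it. On the boundary, the BFE is bounded exactly when the graph has at least as many edges as nodes. Watanabe (2026) analyzes the Gaussian fixed points on both sides of this threshold.

Xiong et al. (2019) instead optimize over mixtures of product distributions with shared weights. Such beliefs are *realizable*: they are the marginals of one joint distribution. Their Theorem 1 shows that realizability makes the BFE bounded for every positive definite precision matrix, with a bound that deteriorates as the smallest eigenvalue tends to zero.

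This leaves the boundary of the positive definite cone, where smoothness priors and other intrinsic models lie (Rue and Held, 2005). Let $J$ be singular and positive semidefinite. The log-partition function of $J+\varepsilon I$ diverges as $\varepsilon\to0$. Does its Bethe approximation diverge too, and at the correct rate? We prove the following.

- The optimum over mixtures equals, up to $O(1)$, the largest discrete Bethe entropy on a box of integer points of $\ker J$. It is either bounded or logarithmically divergent (Theorem 2 and Corollary 3). Over Gaussian beliefs, the rate is a computable integer (Theorem 4).
- Every integer combination of entropies of integer linear forms is realized by a planar Gaussian MRF of maximum degree four (Theorem 5).
- For such models, both questions above are undecidable (Theorems 7 and 8).
- The arithmetic Kakeya conjecture is equivalent to a statement about boundedness of the BFE (Theorem 9).

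Theorems 7 and 8 are reductions, proved here in full. Each starts from an undecidability theorem in a different recent preprint, stated in Section 2.2. The main obstacle is that a pairwise BFE involves at most two scalar variables at a time, and its pair entropies all have the same sign. General information inequalities involve arbitrary subsets with arbitrary signs.

Several of our tools have precedents. Passing between Gaussian noise and lattice entropies is standard for interference channels (Etkin and Ordentlich, 2009; Wu et al., 2015). Theorem 4 is an analogue of the subspace criterion for Brascamp–Lieb inequalities (Bennett et al., 2008). Weller et al. (2014) studied realizable Bethe beliefs in binary models. Undecidability or uncomputability is also known for network coding (Li, 2023) and Gaussian network capacity (arXiv:2612.51166). We know of no earlier result of this kind for the BFE.

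## 2 GAUSSIAN MARKOV RANDOM FIELDS

Throughout, $J\ne0$ is a symmetric positive semidefinite $n\times n$ integer matrix with $r=\dim\ker J\ge1$. Its graph has an edge $(i,j)\in\mathcal E$ whenever $i\ne j$ and $J_{ij}\neq0$. We call $J$ *elementary* if this graph is planar with maximum degree at most four, the off-diagonal entries lie in $\{0,\pm1\}$, and the diagonal entries lie in $\{1,2,3,4\}$.

For $0<\varepsilon\le1$ put
$$J_\varepsilon=J+\varepsilon I,\qquad L=\lceil\varepsilon^{-1/2}\rceil,\qquad [L]=\{0,\dots,L-1\}.$$
The model $p(x)\propto\exp(-\frac12x^TJ_\varepsilon x)$ has
$$\log\mathcal Z(J_\varepsilon)=r\log L+O(1).\tag{1}$$
Constants written $C$ or $O(1)$ may depend on the fixed matrices under discussion, but never on $\varepsilon$, $L$, or a distribution. Floors are taken coordinatewise.

### 2.1 BETHE FREE ENERGY

Write $h$ for differential entropy and $H$ for Shannon entropy. Let $\mathcal Q$ be the set of distributions on $\mathbb R^n$ with finite second moments and finite node and edge differential entropies. For $X\sim q\in\mathcal Q$, the Bethe entropy and the BFE are
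$$h_B(X)=\sum_ih(X_i)-\sum_{(i,j)\in\mathcal E}I(X_i;X_j),\qquad \mathcal F_J(q)=\tfrac12\mathbb E[X^TJX]-h_B(X).$$
For a discrete vector $Y$, define $H_B(Y)$ in the same way using Shannon entropies.

The approximation to $\log\mathcal Z$ is $\mathcal B(J)=-\inf_{\mathcal Q}\mathcal F_J$. We write $\mathcal B_G(J)$ when the infimum is restricted to Gaussian $q$. A *mixture* is a finite mixture of products of univariate Gaussians, as in Xiong et al. (2019).

### 2.2 ENTROPY FUNCTIONALS

An *entropy functional* in $d$ variables is a finite sum
$$\Phi(\xi)=\sum_ac_aH(B_a\xi),$$
where the $c_a$ are integers, the $B_a$ are integer matrices, and $\xi\in\mathbb Z^d$ is a finitely supported random vector. We call $\Phi$ *valid* if $\Phi(\xi)\le0$ for all such $\xi$. Let $\beta_\Phi(L)$ be its maximum over distributions on $[L]^d$.

**Lemma 1.** *The limit $\alpha_\Phi=\lim_{L\to\infty}\beta_\Phi(L)/\log L$ exists. If $\Phi$ is valid, then $\beta_\Phi\equiv0$. Otherwise $\alpha_\Phi>0$.*

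The proof is in Appendix A. We also use two standard facts about integer-valued vectors of fixed dimension:
$$|H(Y)-H(Y')|\le H(Y-Y'),\qquad H(Y)\le C\log(2+\mathbb E|Y|^2).\tag{2}$$

For finitely valued random variables $U_1,\dots,U_k$, write $U_S=(U_i)_{i\in S}$. The closure $\overline{\Gamma^*_k}$ of the set of vectors $(H(U_S))_S$ is a convex cone (Zhang and Yeung, 1997). We reduce from the following two problems.

**Fact A** (arXiv:2612.24918). *No algorithm decides, given $k$ and integers $c_S$, whether $\sum_Sc_SH(U_S)\le0$ for all finitely valued $U_1,\dots,U_k$.*

**Fact B** (Yashfe, 2025, Theorem 1). *No algorithm decides, given $k$ and $v\in\mathbb Z^{2^k}$, whether $v\in\overline{\Gamma^*_k}$.*

## 3 THE BFE NEAR A SINGULAR MODEL

### 3.1 MIXTURE BELIEFS

Fix an integer matrix $A$ whose columns are a basis of $\ker J$, and define the entropy functional
$$\Phi_J(\xi)=H_B(A\xi).$$
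Write $\beta_J$ and $\alpha(J)$ for $\beta_{\Phi_J}$ and $\alpha_{\Phi_J}$.

**Theorem 2.** *We have $\mathcal B(J_\varepsilon)=\beta_J(L)+O(1)$. This value is attained, up to $O(1)$, by a mixture of at most $L^r$ components with identity covariance. In particular, $\alpha(J)$ does not depend on $A$.*

*Proof.* For the lower bound, let $\xi$ attain $\beta_J(L)$. Put $Y=A\xi$ and $X=Y+N$, where $N$ is an independent standard Gaussian vector. The law of $X$ is a mixture of the stated form, and
$$\mathbb E[X^TJ_\varepsilon X]=\operatorname{Tr}J_\varepsilon+\varepsilon\,\mathbb E|Y|^2=O(1).$$
For a node or edge $S$,
$$h(X_S)=h(N_S)+H(Y_S)-H(Y_S\mid X_S).$$
Since $Y_S=\lfloor X_S\rfloor-\lfloor N_S\rfloor$, the conditional entropy is at most $H(\lfloor N_S\rfloor)=O(1)$. Hence $h_B(X)=\beta_J(L)+O(1)$.

For the upper bound, let $X\sim q\in\mathcal Q$, $\tau=\mathbb E[X^TJ_\varepsilon X]$, and $Y=\lfloor X\rfloor$. A density on a unit interval has nonpositive entropy, so $h(X_i)\le H(Y_i)$. Data processing gives $I(X_i;X_j)\ge I(Y_i;Y_j)$. Thus $h_B(X)\le H_B(Y)$.

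Let $A\zeta$ be the orthogonal projection of $X$ onto $\ker J$. Write $\lfloor\zeta\rfloor=L\eta+\xi$ with $\eta\in\mathbb Z^r$ and $\xi\in[L]^r$. We have $|X-A\zeta|^2\le CX^TJX$ and $|\zeta|^2/L^2\le C\varepsilon|X|^2$. Therefore both $Y-A\lfloor\zeta\rfloor$ and $\eta$ have second moment at most $C(1+\tau)$.

These two integer vectors determine $Y-A\xi$. By (2), each node or edge entropy of $Y$ is within $C\log(2+\tau)$ of the corresponding entropy of $A\xi$. Consequently,
$$-\mathcal F_{J_\varepsilon}(q)\le\beta_J(L)+C\log(2+\tau)-\tau/2\le\beta_J(L)+O(1).\qquad\square$$

**Corollary 3.** *The following are equivalent:*

1. *$\mathcal F_J$ is bounded below over mixtures.*
2. *$\mathcal F_J$ is bounded below over $\mathcal Q$.*
3. *$\mathcal B(J_\varepsilon)$ stays bounded as $\varepsilon\to0$.*
4. *$\Phi_J$ is valid.*

*If these fail and all $J_{ii}>0$, then the infimum of $\mathcal F_J$ over $K$-component mixtures is $-\Theta(\log K)$.*

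*Proof.* For each $q$, $\mathcal F_{J_\varepsilon}(q)$ decreases to $\mathcal F_J(q)$ as $\varepsilon\downarrow0$. The same then holds for the infimum over any class of distributions. The equivalences follow from Theorem 2 and Lemma 1.

The mixture in Theorem 2 achieves $-\mathcal F_J\ge\beta_J(\lfloor K^{1/r}\rfloor)-O(1)$ with at most $K$ components. Conversely, let $\kappa$ be the component label of any $K$-component mixture. Then
$$h_B(X)\le n\log K+\sum_ih(X_i\mid\kappa),\qquad \mathbb E[X^TJX\mid\kappa]\ge\sum_iJ_{ii}\operatorname{Var}(X_i\mid\kappa).$$
Optimizing each conditional variance gives $-\mathcal F_J\le n\log K+O(1)$. $\square$

For example, the Laplacian of a connected graph has $\Phi_J(\xi)=(n-|\mathcal E|)H(\xi)$. Its BFE is bounded exactly when $|\mathcal E|\ge n$, in agreement with the criterion of Cseke and Heskes (2011).

### 3.2 GAUSSIAN BELIEFS

For a subspace $W\subseteq\ker J$, let $\operatorname{rk}_W(S)$ be the dimension of its projection onto the coordinates in $S$. Replacing entropies by ranks in $H_B$ gives
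$$g(W)=\sum_i\operatorname{rk}_W(i)-\sum_{(i,j)\in\mathcal E}\big[\operatorname{rk}_W(i)+\operatorname{rk}_W(j)-\operatorname{rk}_W(i,j)\big].$$
The bracket is $1$ if $x_i$ and $x_j$ are nonzero and proportional as forms on $W$, and $0$ otherwise. Put $W_S=\{x\in\ker J:x_S=0\}$ and
$$\gamma(J)=\max_{S\subseteq\{1,\dots,n\}}g(W_S).$$
This is a computable nonnegative integer.

**Theorem 4.** *We have $\mathcal B_G(J_\varepsilon)=\gamma(J)\log L+O(1)$, and $\gamma(J)$ is the maximum of $g$ over all subspaces of $\ker J$. In particular, $\mathcal F_J$ is bounded below over Gaussian beliefs if and only if $\gamma(J)=0$.*

*Proof.* Let $P_W$ be the orthogonal projection onto any subspace $W\subseteq\ker J$. The distribution $\mathcal N(0,I+L^2P_W)$ has energy $O(1)$ and entropies $h(X_S)=\operatorname{rk}_W(S)\log L+O(1)$. Hence $\mathcal B_G(J_\varepsilon)\ge g(W)\log L-O(1)$. All claims follow once we show $\mathcal B_G(J_\varepsilon)\le\gamma(J)\log L+O(1)$.

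Let $X$ be Gaussian with standard deviations $\sigma_i$. Put $\tau=\mathbb E[X^TJ_\varepsilon X]$ and $s_0=\sqrt{1+\tau}$. For $s\ge s_0$, let $W(s)=W_{\{i:\sigma_i\le s\}}$.

Consider the coordinate forms, together with the forms $x_i-\lambda x_j$ that vanish on some $W_S$ on which $x_i$ and $x_j$ are nonzero. This is a finite list. A form that vanishes on $W_S$ is a linear combination of the rows of $J$ and the coordinates in $S$. There is therefore a constant $C\ge1$ such that every listed form $u$ satisfies
$$u|_{W(s)}=0\quad\Longrightarrow\quad \operatorname{sd}(u(X))\le Cs.\tag{3}$$
In particular, $\operatorname{rk}_{W(s)}(i)=1$ for $s_0\le s<\sigma_i/C$, so
$$h(X_i)\le\int_{s_0}^\infty\operatorname{rk}_{W(s)}(i)\,\frac{ds}s+\log s_0+O(1).$$

For an edge $(i,j)$, let $T\subseteq[s_0,\sigma_i)$ be the set of $s$ at which its bracket equals $1$. For $s\in T$ and the corresponding $\lambda$, (3) gives
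$$I(X_i;X_j)\ge h(X_i)-h(X_i-\lambda X_j)\ge\log\frac{\sigma_i}{Cs}.$$
Letting $s$ tend to $\inf T$ yields $I(X_i;X_j)\ge\int_Tds/s-\log C$. This also holds when $T$ is empty.

Finally, $\sigma_i\le Ls_0$ for all $i$, so $W(s)=0$ for $s\ge Ls_0$. Summing over nodes and edges,
$$h_B(X)\le\int_{s_0}^{Ls_0}g(W(s))\frac{ds}s+n\log s_0+O(1)\le\gamma(J)\log L+n\log s_0+O(1).$$
Subtracting the energy $\tau/2$ absorbs the term $n\log s_0$. $\square$

### 3.3 MODELS WITH A PRESCRIBED BETHE ENTROPY

Call an entropy functional *admissible* if each $B_a$ has one or two rows, and the coefficient of every two-row term is a nonnegative multiple of three. The one-row terms may have either sign.

**Theorem 5.** *From an admissible $\Phi$ in $d$ variables, one can compute an elementary $J$ with $\dim\ker J\ge d$ such that*
$$\mathcal B(J_\varepsilon)=\beta_\Phi(L)+O(1),\qquad \gamma(J)=\max_{V}\sum_ac_a\dim(B_aV),$$
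*where $V$ ranges over the subspaces of $\mathbb R^d$. In particular, $\alpha(J)=\alpha_\Phi$, and $\mathcal F_J$ is bounded below over mixtures if and only if $\Phi$ is valid.*

*Proof.* **The circuit.** A circuit consists of wires and gates. Each gate has three ports, each attached to a wire, and imposes $x+y=z$ on the three values. Gates are labelled *padded* or *plain*.

Start with one wire for each variable $\xi_i$. Using padded gates, compute every row of every $B_a\xi$ by repeated addition and subtraction, placing each result on a new wire. For each two-row term $cH(\ell,\ell')$, add $c/3$ plain gates with $x=\ell$, $y=\ell'$, and $z$ on a new wire.

Draw the wire–gate incidence graph in the plane with simple crossings. Cut the lines at the crossings, and make each detached piece a wire. At a crossing with ends $x,y,x',y'$ in cyclic order, insert a new wire $z$ and padded gates
$$x+y=z,\qquad x'+y=z,\qquad x+y'=z.$$
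This is the usual planar crossover (cf. McColl, 1981), and it forces $x'=x$ and $y'=y$. The circuit is now planar. Its solutions are parametrized by $\xi$, with every wire carrying an integer linear form in $\xi$.

**The model.** We define $x^TJx$ as a sum of squares and record each piece's contribution to $H_B$ on the kernel.

*Wires.* A wire becomes a path with at least two nodes and a term $(x-x')^2$ for each edge. Its ports become pairwise nonadjacent nodes of the path, placed in their cyclic order. On the kernel, all nodes of the path equal the form $\ell$ carried by the wire. The path therefore contributes $H(\ell)$.

*Plain gates.* Add $(x+y-z)^2$ on the three ports. Any two of $x,y,z$ determine the third, so the three new edges contribute
$$3H(x,y)-2\big[H(x)+H(y)+H(z)\big].$$

*Padded gates.* Add three nodes $u,v,w$ and the terms
$$(x-u+v)^2+(y-v+w)^2+(z-u+w)^2.$$
These vanish exactly when $x+y=z$, $v=w+y$, and $u=w+z$. The value $w$ is free and acts as a one-time pad. The new edges form a triangle on $u,v,w$ and six links to the ports. The new nodes and edges contribute
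$$H(u\mid v)+H(v\mid w)+H(w\mid u)-\sum_{\text{six links}}I\ \le\ H(x)+H(y)+H(z).\tag{4}$$

Suppose $\xi\in[L]^d$ and $w$ is uniform on $[L]$, independently of $\xi$. Each of $u,v,w$ then takes $O(L)$ values and has entropy $\log L$ given $\xi$. Each therefore has mutual information $O(1)$ with $\xi$. It follows that the six links cost $O(1)$ and that $H(u\mid v)=H(x\mid v)=H(x)-O(1)$, and likewise for the other two terms. In this case (4) is tight up to $O(1)$.

**Adjusting coefficients.** Count each padded gate at the value on the right of (4). The total is then $\Phi$ plus an integer combination of entropies of single wires. Two operations change the coefficient of a wire carrying $\ell$.

- Attach a padded gate with $x$ and $z$ at two new consecutive ports of the wire, and $y$ on a new wire. This forces $y=0$ and adds $2H(\ell)$.
- At a new port $x$, attach two new nodes with the terms $(x-u)^2+(u-v)^2+(v-x)^2$. This adds $2H(\ell)-3H(\ell)=-H(\ell)$.

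Use these to make the total exactly $\Phi$. Every step preserves planarity. Each edge lies in exactly one square, and each node has degree at most four and lies in between one and four squares. Thus $J$ is elementary.

**Conclusion.** Choose $A$ to parametrize $\ker J$ by $\xi$ and the pads. Inequality (4) gives $\beta_J(L)\le\beta_\Phi(L)$, and independent uniform pads give $\beta_J(L)\ge\beta_\Phi(L)-O(1)$. Theorem 2 yields the first formula.

The same accounting holds with ranks in place of entropies, and the rank version of (4) is an equality when the pad is unconstrained. Hence $g(W)\le\sum_ac_a\dim(B_aV)$ when $W$ projects onto $V$ in the $\xi$ coordinates, with equality when $W$ is the full preimage of $V$. Theorem 4 yields the second formula. The last assertion follows from Lemma 1 and Corollary 3. $\square$

## 4 UNDECIDABILITY AND ARITHMETIC KAKEYA

Admissible functionals can reward pair entropies but cannot directly penalize them. We get around this with two expressions in which pair entropies occur only with a minus sign, so that they can be subtracted. For integer-valued $a,b$ and auxiliary variables $w_1,w_2$, define
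$$\Psi(a,b)=\sum_{i=1}^2\Big[H(a)+H(w_i)+H(a+b)+H(w_i-b)-H(a+w_i)\Big]-H(a)-H(a+w_1,w_2),$$
$$\Delta(a,b)=H(a)+H(b)+2H(a-b)-2H(a,b).$$
Each use of $\Psi$ has its own $w_1,w_2$. The expression $\Delta$ is a variant of the entropic Ruzsa distance (Ruzsa, 2009).

Fix a base $Q\geq2$. For an interval $D$ of digit positions, let $P_D$ be the set of nonnegative integers whose digits vanish outside $D$. It is an arithmetic progression with $Q^{|D|}$ terms.

**Lemma 6.** *For finitely supported integer random variables, the following hold.*

1. *$\Psi(a,b)\ge H(b\mid a)$ and $\Delta(a,b)\ge|H(a)-H(b)|$.*
2. *Suppose $b\in P_D$ and $a\ge0$ has zero digits in $D$. If $w_1,w_2$ are uniform on $P_D$, independently of each other and of $(a,b)$, then $\Psi(a,b)\le2H(b\mid a)+\log4$.*
3. *If $a\in P_D$ and $b$ is uniform on $P_D$, independently of $a$, then $\Delta(a,b)\le\log|P_D|-H(a)+\log4$.*

The proof is in Appendix B.

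### 4.1 BOUNDEDNESS

**Theorem 7.** *From an inequality $\sum_Sc_SH(U_S)\le0$ with integer coefficients, one can compute an elementary $J$ such that $\mathcal F_J$ is bounded below over mixtures if and only if the inequality holds for all finitely valued $U_1,\dots,U_k$. By Fact A, boundedness is undecidable for elementary models.*

*Proof.* Introduce a scalar variable $y_S$ for each nonempty $S\subseteq\{1,\dots,k\}$, and write $y_i=y_{\{i\}}$. For $|S|\ge2$ put
$$H_S^-=H\Big(\sum_{i\in S}y_i\Big),\qquad H^+_S=H(y_S)+\sum_{i\in S}\Psi(y_S,y_i).$$
For singletons, let both equal $H(y_i)$. Lemma 6(1) gives $H_S^-\le H((y_i)_{i\in S})\le H_S^+$. Define
$$\Phi=\sum_{c_S>0}c_SH_S^-+\sum_{c_S<0}c_SH_S^+.$$
Then $3\Phi$ is admissible, and $\Phi\le\sum_Sc_SH((y_i)_{i\in S})$. If the given inequality always holds, $\Phi$ is valid.

Suppose instead that $\sum_Sc_SH(U_S)=\delta>0$. Let $U^N$ consist of $N$ independent copies of $U$. Give each $S$ its own digit position, take $Q$ large, and let $y_S$ encode $U_S^N$ injectively in that digit. Then $H_S^-=H(y_S)=NH(U_S)$, and $y_S$ determines $y_i$ for $i\in S$. With the auxiliary variables of Lemma 6(2), every $\Psi$ term is at most $\log4$. Thus $\Phi\ge N\delta-O(1)$, which is positive for large $N$.

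Applying Theorem 5 to $3\Phi$ completes the proof. $\square$

It is therefore also undecidable whether $\mathcal B(J_\varepsilon)-\mathcal B_G(J_\varepsilon)$ stays bounded. Indeed, $\mathcal F_J$ is bounded below exactly when this difference is bounded and the computable number $\gamma(J)$ is zero.

### 4.2 ASYMPTOTIC EXACTNESS

By (1) and Theorem 2, $\mathcal B(J_\varepsilon)/\log\mathcal Z(J_\varepsilon)$ tends to $\alpha(J)/r$. We call the approximation *asymptotically exact* if this limit is one.

**Theorem 8.** *From $v\in\mathbb Z^{2^k}$, one can compute an elementary $J$ for which the approximation is asymptotically exact if and only if $v\in\overline{\Gamma^*_k}$. By Fact B, asymptotic exactness is undecidable for elementary models.*

*Proof.* We may assume $v\ge0$ and $v_\emptyset=0$. Otherwise $v\notin\overline{\Gamma^*_k}$, and we output the Laplacian of a triangle, which has $\alpha=0$.

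Put $M=2+\sum_Sv_S$, and choose disjoint intervals $D_S\subseteq[M]$ with $|D_S|=v_S$. Introduce variables $y_S$ as before, and variables $t_j,t'_j$ for $j\in[M]$, with indices read modulo $M$. Write
$$T=\sum_{j\in[M]}t_j,\qquad T_S=\sum_{j\in D_S}t_j.$$
Let $\Phi$ be $H(T)$ minus the sum of the following nonnegative penalties:

- (a) $\sum_jH(t_j)-H(T)$;
- (b) $\Psi(t_{j-1},t_j')$ and $\Delta(t'_j,t_j)$, for each $j$;
- (c) $\Delta(y_S,T_S)$, for each nonempty $S$;
- (d) $\Psi(\sum_{i\in S}y_i,\,y_S)$ and $\Psi(y_S,y_i)$, for $|S|\ge2$ and $i\in S$.

Then $3\Phi$ is admissible. If all variables lie in $[L]$, then $\Phi\le H(T)\le\log(ML)$, so $\alpha_\Phi\le1$. We claim that
$$\alpha_\Phi=1\iff v\in\overline{\Gamma^*_k}.\tag{5}$$

Suppose $\alpha_\Phi=1$, and take maximizers as $L\to\infty$. Write $\approx$ for equality up to $o(\log L)$. Then $H(T)\approx\log L$ and every penalty is $\approx0$.

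By (b) and Lemma 6(1), $H(t_j)\le H(t_{j-1})+o(\log L)$ around the whole cycle, so these entropies agree up to $o(\log L)$. By (a), each is $\approx(\log L)/M$. The bounds
$$H(T)-\sum_{j\notin D_S}H(t_j)\le H(T_S)\le\sum_{j\in D_S}H(t_j)$$
then give $H(T_S)\approx v_S(\log L)/M$. Penalties (d) and (c) give
$$H((y_i)_{i\in S})\approx H(y_S)\approx v_S(\log L)/M.$$
Since $\overline{\Gamma^*_k}$ is a closed cone, it contains $v$.

Conversely, suppose $v\in\overline{\Gamma^*_k}$. Fix $\eta>0$, and choose $U$ with $|H(U_S)-v_S|<\eta$ for all $S$. Take $N$ independent copies, and set $Q=\lceil e^{N(1+2\eta)}\rceil$ and $L=Q^M$. There are functions $y_S\in P_{D_S}$ of $U_S^N$ with
$$H(U_S^N\mid y_S)\le\eta N+o(N).\tag{6}$$
For $v_S\ge1$, this follows from the source coding theorem and Fano's inequality, since $H(U_S)<v_S(1+2\eta)$. For $v_S=0$, take $y_S=0$.

Let the digits $d_j$ be uniform on $[Q]$, independently of each other and of $U^N$. Put $t_j=Q^jd_j$ and $t'_j=Q^jd_{j-1}$, and choose all auxiliary variables as in Lemma 6(2). Every variable lies in $[L]$, and $T$ is uniform on $[L]$.

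Penalty (a) vanishes, and each penalty in (b) is at most $\log4$. By (6),
$$H(y_S)\ge v_S\log Q-O(\eta N)-o(N),$$
so Lemma 6(3) bounds the penalties in (c) by $O(\eta N)+o(N)$. For (d), the sum $\sum_{i\in S}y_i$ determines its summands, because they occupy disjoint digits. Lemma 6(2) and (6) therefore give the same bound. The implied constants depend only on $v$, so $\alpha_\Phi\ge1-O(\eta)$. Letting $\eta\to0$ proves (5).

Theorem 5, applied to $3\Phi$, gives an elementary $J'$ with $\alpha(J')=3\alpha_\Phi$ and kernel dimension $r'\ge3$. Now consider a triangle with energy $(x+y-z)^2$. Its kernel has dimension two. Its exponent $\alpha$ is three: the number of nodes is an upper bound, and independent uniform $x,y\in[L]$ attain it.

Let $J$ be the disjoint union of $J'$ and $r'-3$ such triangles. Exponents and kernel dimensions add over disjoint unions, so
$$\alpha(J)=3\alpha_\Phi+3r'-9,\qquad \dim\ker J=3r'-6.$$
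These are equal exactly when $\alpha_\Phi=1$. $\square$

### 4.3 THE ARITHMETIC KAKEYA CONJECTURE

The arithmetic Kakeya conjecture of Katz and Tao (2002) implies that Besicovitch sets have full upper Minkowski dimension in every dimension. We use its entropy form (Green and Ruzsa, 2019, Conjecture 2). For every $\eta>0$, it asserts that there are finitely many rationals $\rho_i\ne-1$ such that
$$H(U-V)\le(1+\eta)\max_iH(U+\rho_iV)\tag{7}$$
for all finitely supported real random variables $U,V$.

For integers $m\ge2$ and $k\ge1$, let $J_{m,k}$ be the model that Theorem 5 associates with
$$\Phi_{m,k}(x,y)=kH(y)-\sum_{j=1}^mH(x+jy).$$
Let $k^*(m)$ be the largest $k$ for which its BFE is bounded below over mixtures.

**Theorem 9.** *Over Gaussian beliefs, the BFE of $J_{m,k}$ is bounded below if and only if $k\le m-1$. Over mixtures, $k^*(3)=1$, and $k^*(m)/m\to1$ if and only if the arithmetic Kakeya conjecture holds.*

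*Proof.* On a subspace where $y$ is nonzero, at most one of the forms $x+jy$ vanishes. Exactly one vanishes on the line $x=-y$. Theorem 5 thus gives $\gamma(J_{m,k})=\max(0,k-m+1)$, which proves the first claim.

By Theorem 5, $k^*(m)$ is the largest $k$ for which $\Phi_{m,k}$ is valid. The bound $H(y)\le H(x+y)+H(x+2y)$ and the example $x=-y$ show that $1\le k^*(m)\le m-1$.

For $m=3$, we use an example from Katz and Tao (1999). Let $(a,b)$ be a uniform ordered pair of distinct elements of $\{0,1,3\}$. Put $x=3a-b$ and $y=b-a$. Then $y$ is uniform on six values, while $x+y=2a$, $x+2y=a+b$, and $x+3y=2b$ are each uniform on three. Hence $\Phi_{3,2}=\log(36/27)>0$, and $k^*(3)=1$.

Next, the conjecture is equivalent to the following statement: for every $\eta>0$ there is an $s$ such that
$$H(y)\le(1+\eta)\max_{1\le j\le s}H(x+jy)\tag{8}$$
for all finitely supported integer $x,y$. To derive (8) from (7), choose positive integers $c,c'$ so that every $c+c'/(1+\rho_i)$ is a positive integer, and set $V=x+cy$ and $U=V+c'y$. For the converse, (8) extends to real variables by applying a $\mathbb Q$-linear map to $\mathbb Q$ that is injective on the finitely many relevant values, and clearing denominators. Then take $x=V$, $y=U-V$, and $\rho_j=1/j-1$.

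If $k^*(m)/m\to1$, bounding the sum in $\Phi_{m,k^*(m)}$ by $m$ times its largest term gives (8).

Conversely, assume (8) and let $m\ge s$. Take independent copies $(x_i,y_i)$ of $(x,y)$ for $0\le i\le m-s$. Apply (8) to $\sum_iQ^i(x_i+iy_i)$ and $\sum_iQ^iy_i$, with $Q$ so large that all relevant entropies add. This gives
$$(m-s+1)H(y)\le(1+\eta)\max_{1\le j\le s}\sum_{i=0}^{m-s}H(x+(i+j)y)\le(1+\eta)\sum_{j=1}^mH(x+jy).$$
Thus $k^*(m)\ge\lfloor(m-s+1)/(1+\eta)\rfloor$. Let $m\to\infty$ and then $\eta\to0$. $\square$

## 5 DISCUSSION

Realizability removes the divergence of the Gaussian BFE throughout the positive definite cone. On the boundary of that cone, no computable test can play the role that walk-summability and edge counting play for locally consistent Gaussian beliefs. Testing Gaussian beliefs alone can also mislead: for the models $J_{3,2}+\varepsilon I$, the Gaussian optimum stays bounded while the mixture optimum diverges.

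These effects require the number of components to grow. For elementary models and any fixed $K$, the objective is bounded, as the proof of Corollary 3 shows. Theorems 7 and 8 concern exact tests of the exponent $\alpha(J)$. We have not determined whether it can be approximated algorithmically, or whether undecidability persists on graphs of bounded treewidth.

## A PROOF OF LEMMA 1

The function $\beta=\beta_\Phi$ is nonnegative, nondecreasing, and $O(\log L)$. Let $\xi\in[L]^d$ and $\xi'\in[L']^d$ be independent, so that $\xi+L\xi'\in[LL']^d$.

The vector $B_a(\xi+L\xi')$ is a function of $(B_a\xi,B_a\xi')$. Together with the carry $\lfloor B_a\xi/L\rfloor$, which takes $O(1)$ values, it also determines that pair. Its entropy is therefore $H(B_a\xi)+H(B_a\xi')+O(1)$, and
$$\beta(LL')\ge\beta(L)+\beta(L')-C.$$
Iterating and using monotonicity gives
$$\liminf_{N\to\infty}\frac{\beta(N)}{\log N}\ge\frac{\beta(L)-C}{\log L}\qquad\text{for every }L\ge2.$$
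Taking the upper limit in $L$ shows that $\alpha_\Phi$ exists.

If $\Phi$ is valid, then $\beta\equiv0$. Otherwise, translate a vector with $\Phi(\xi)>0$ into the nonnegative orthant, and take independent copies $\xi^0,\xi^1,\dots$. Choose $Q$ so that $\xi\in[Q]^d$ and every coordinate of every $B_a\xi$ has absolute value less than $Q/2$. Then $B_a\sum_{t<N}Q^t\xi^t$ determines all the $B_a\xi^t$. Hence $\beta(Q^N)\ge N\Phi(\xi)$, and $\alpha_\Phi>0$. $\square$

## B PROOF OF LEMMA 6

(1) The pairs $(a,w_i)$ and $(a+b,w_i-b)$ each determine $a+w_i$, and together they determine $(a,b,w_i)$. Submodularity gives
$$H(a,b,w_i)+H(a+w_i)\le H(a,w_i)+H(a+b,w_i-b).$$
By subadditivity, the $i$th bracket in $\Psi$ is therefore at least $H(a,b,w_i)$. A second use of submodularity gives
$$H(a,b,w_1)+H(a,b,w_2)\ge H(a,b)+H(a,b,w_1,w_2)\ge H(a,b)+H(a+w_1,w_2).$$
Thus $\Psi\ge H(a,b)-H(a)$. The bound for $\Delta$ follows from $H(a,b)\le H(a-b)+\min\{H(a),H(b)\}$.

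(2) Put $p=\log|P_D|$. Since $a$ and $w_i$ occupy disjoint digits,
$$H(a+w_i)=H(a)+p,\qquad H(a+w_1,w_2)=H(a)+2p.$$
Also $H(a+b)\le H(a,b)$, and $H(w_i-b)\le p+\log2$ because $P_D$ is an arithmetic progression. Each bracket is at most $H(a,b)+p+\log2$. Hence $\Psi\le2H(a,b)-2H(a)+\log4$.

(3) By independence, $\Delta=2H(a-b)-H(a)-p$. The claim follows from $H(a-b)\le p+\log2$. $\square$
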